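# Envelope Theorems with a Jump Term for Multi-Stage Linear Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

We study the derivative of the optimal value of a multi-stage stochastic linear program with respect to a scalar parameter that may enter all of its data. We assume data definable in an o-minimal structure (for example, semi-algebraic), bounded decisions, integrable costs, and relatively complete recourse that is Lipschitz in the state. No constraint qualification is imposed, and multipliers need not be unique or integrable. We prove that the optimal value has bounded variation for every distribution of the noise. Under a domination condition, which holds for discrete noise and for noise with a density, its derivative equals *almost everywhere* the expected derivative of the Lagrangian plus an explicit jump term. Without that condition we bound the error of the Lagrangian term. The jump term is missing from the envelope theorem in the preprint of Terça and Wozabal, and a blending problem shows that omitting it can reverse the sign of the derivative.

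*Key words:* sensitivity analysis, stochastic programming, random recourse, bounded variation, o-minimal structures

## 1. Introduction

A planner who has solved a multi-stage stochastic linear program (MSLP) often wants to know how its optimal value $V$ reacts to a price, a capacity, or a technical standard $\theta$. Envelope theorems answer this question without a second solve, by differentiating the Lagrangian at a fixed primal-dual solution.

Terça and Wozabal (2018) state that $V'(\theta)$ is the expected derivative of the Lagrangian. They assert this for almost every $\theta$ when the noise is discrete (their Theorem 3) and for every $\theta$ when it has conditional densities (their Theorem 4). Our theorem numbers and counterexamples refer to their preprint. An attraction of these statements is that the parameter may enter the constraint matrices and no constraint qualification is required.

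In this generality the value of a linear program can jump (Martin 1975). If the location of the jump is random, taking expectations turns the jump into a slope, which the derivative of the Lagrangian does not record. Section 4.1 shows that Theorem 4 of the preprint fails for this reason.

Other sensitivity results exclude this situation by their assumptions. Milgrom and Segal (2002) prove an integral envelope theorem for saddle points under compactness conditions. Guigues et al. (2023) compute directional derivatives for MSLPs with finitely many scenarios and bounded primal and dual solution sets. Le Franc et al. (2022) treat discrete noise and problems that are convex in the parameter. Bolte et al. (2026) show that, for finite-dimensional definable programs satisfying a constraint qualification, every primal-dual solution yields the gradient almost everywhere.

We also draw on the simulation literature, where boundary terms in derivatives of expectations are well known (Gong and Ho 1987, Lee et al. 2018, Ren and Fu 2025). There the discontinuous integrand is given. Here it comes from nested maximizations and conditional expectations, whose solutions may be non-unique and discontinuous in $\theta$.

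Our main result, Theorem 2, assumes definable data, bounded decisions, integrable costs, and Lipschitz relatively complete recourse. It shows that $V$ has bounded variation for every distribution. Under a domination condition on the jump locations, it gives
$$V'(\theta)=\mathbb E\sum_{t=1}^T\big[\ell_t+j_t(x_{t-1},\theta)\big]\qquad\text{for almost every }\theta .$$
Here $\ell_t$ is the classical Lagrangian term and $j_t$ is the conditional density of the jumps of the stage-$t$ value function. The identity holds for every primal-dual pair whose state prices obey a natural growth bound, and such pairs always exist. The theorem also identifies the singular part of the derivative. To our knowledge, it is the first envelope theorem for MSLPs that remains valid when jumps rule out integrable multipliers.

Section 2 bounds the variation of parametric linear programs. Section 3 proves the envelope theorem and computes the jump term. Section 4 contains examples, and Section 5 concludes.

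## 2. Envelope Theorems for Linear Programs

In this section, we study how much a linear program can change as $\theta$ runs through a bounded open interval $\Theta$.

Smoothness of the data is not enough. Let $\varphi\ge0$ be smooth and vanish exactly on a Cantor set $\mathcal C\subset\Theta=(0,1)$ of positive measure. Then
$$\max\{(1+\theta)y:\ \varphi(\theta)y\le0,\ (1+\theta)y\le1+\theta,\ y\ge0\}=(1+\theta)\mathbf 1_{\mathcal C}(\theta)$$
is discontinuous at every point of $\mathcal C$. The matrix, objective and right-hand side are smooth embeddings, so Theorems 2 and 3 of Terça and Wozabal (2018) need an additional hypothesis.

We therefore fix an o-minimal structure on the real field and call its sets and functions *definable*. The semi-algebraic sets form such a structure. A larger one also contains $\exp$, $\log$, and all analytic functions restricted to compact boxes. We use the following facts (van den Dries 1998, van den Dries and Miller 1996).

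- **(O1)** Objects described by first-order formulas in definable objects, such as suprema, limits and derivatives, are definable. Definable sets are Borel, have finitely many connected components, and are Lebesgue null if their interior is empty. A definable function is $C^1$ near almost every point of its domain.
- **(O2)** A definable family of non-empty sets has a definable selection.
- **(O3)** If $\phi(\theta,z)$ is definable, there is an $N$ such that, for every $z$, removing at most $N$ points splits $\Theta$ into intervals on which $\phi(\cdot,z)$ is $C^1$ and monotone. A definable family of finite sets has bounded cardinality.

These facts settle the case of finitely many scenarios by a standard argument, applied to the deterministic equivalent. Consider a linear program with definable data and finite value. The set of $\theta$ where the envelope formula fails for some primal-dual solution is definable. If it were infinite, it would contain an interval with $C^1$ data and a $C^1$ selection of offending solutions. This contradicts the classical envelope theorem, so the set is finite.

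General distributions require an estimate that is uniform in the scenario $z$ and in the incoming state $x$. Write $d_H$ for the Hausdorff distance. The proof below adapts the talweg argument of Kurdyka (1998) and Daniilidis and Drusvyatskiy (2017, Theorem 4.4).

**Theorem 1.** *Let $X,Y$ be polytopes, let $W,B,c,h$ be definable on $\Theta\times Z$, and put*
$$F(x,\theta,z)=\{y:\ W(\theta,z)y+B(\theta,z)x\le h(\theta,z)\}.$$
*Suppose that, for $x\in X$, the set $F(x,\theta,z)$ is non-empty, contained in $Y$, and $L$-Lipschitz in $x$ with respect to $d_H$. Suppose that $|c(\theta,z)|\le\gamma(z)$ for a definable $\gamma>0$. Define*
$$d(\theta,\theta',z)=\frac{|c(\theta',z)-c(\theta,z)|}{\gamma(z)}+\sup_{x\in X}d_H\big(F(x,\theta',z),F(x,\theta,z)\big),$$
*and let $D(z)$ be the set of $\theta$ at which $d(\theta,\theta',z)\not\to0$ as $\theta'\to\theta$. There are a constant $N$ and a definable $g\ge0$ such that, for all $z$, we have $\#D(z)\le N$, $\int_\Theta g(\theta,z)\,d\theta\le N$, and*
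$$d(\theta,\theta',z)\le\int_\theta^{\theta'}g(\vartheta,z)\,d\vartheta+N\,\#\big(D(z)\cap[\theta,\theta']\big)\qquad(\theta<\theta').\tag{1}$$

*Proof.* For $w=(x,u,v)$ with $x\in X$ and $|u|,|v|\le1$, let
$$f(\theta,z,w)=\max_{y\in F(x,\theta,z)}\langle u,y\rangle+\langle c(\theta,z),v\rangle/\gamma(z).$$
This function is definable, bounded, and Lipschitz in $w$ with a constant $L_0$ independent of $(\theta,z)$. Since $d_H$ is the uniform distance between support functions, $d(\theta,\theta',z)=\sup_w|f(\theta',z,w)-f(\theta,z,w)|$. Put
$$a(\theta,z,w)=\limsup_{\theta'\to\theta}\frac{|f(\theta',z,w)-f(\theta,z,w)|}{|\theta'-\theta|},\qquad \bar g=\sup_wa\in[0,\infty].$$

By (O2), choose a definable $w(\theta,z,n)$, for real $n>0$, at which $a\ge\frac12\min(\bar g,n)$. Fix $(z,n)$ and let $\phi(\theta)=f(\theta,z,w(\theta))$. We have
$$|f(\theta',z,w(\theta))-f(\theta,z,w(\theta))|\le|\phi(\theta')-\phi(\theta)|+L_0|w(\theta')-w(\theta)|.$$
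Hence $\min(\bar g,n)\le2|\phi'|+2L_0|w'|$ wherever these derivatives exist. The function $\phi$ and the coordinates of $w$ are bounded. By (O3), the integral of the right-hand side is therefore bounded independently of $(z,n)$. Letting $n\to\infty$ bounds $\int_\Theta\bar g\,d\theta$ uniformly in $z$.

The definable set $\{\theta:\bar g=\infty\}$ is thus null, hence finite. Let $g=\bar g$ outside this set and $g=0$ on it. By (O3), $\bar g(\cdot,z)$ is finite and continuous outside a set $E(z)$ of uniformly bounded cardinality.

On each component of $\Theta\setminus E(z)$, all Dini derivatives of every $f(\cdot,z,w)$ are bounded in absolute value by $g$. So $d(\theta,\theta',z)\le\int_\theta^{\theta'}g$ there, and $D(z)\subset E(z)$. By continuity and the triangle inequality, this bound extends to every closed interval that misses $D(z)$. On the remaining intervals, (1) holds once $N\ge2\sup|f|$. ∎

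We also need a way to compare solutions at nearby parameters without assuming that they vary continuously. The following observation goes back to Young (1908).

**Lemma 1.** *Let $\mathcal Y$ be a separable metric space and $\Gamma\subset\Theta\times\mathcal Y$. For all but countably many $\theta$, every $(\theta,y)\in\Gamma$ is the limit of a sequence $(\theta_n,y_n)\in\Gamma$ with $\theta_n>\theta$, and of one with $\theta_n<\theta$.*

*Proof.* Suppose that $(\theta,y)\in\Gamma$ is not such a limit from the right. Then there are a member $O\ni y$ of a countable base and a rational $q>\theta$ such that $\Gamma$ misses $(\theta,q)\times O$. So $\theta$ is the largest $\vartheta<q$ for which $\Gamma$ meets $\{\vartheta\}\times O$, and it is determined by $(O,q)$. The other side is symmetric. ∎

## 3. Envelope Theorems for Multi-Stage Stochastic Programming

Section 3.1 sets up the problem and compares its values at two parameters. Section 3.2 proves the main theorem. Section 3.3 verifies its domination condition and computes the jump term.

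### 3.1. Value Functions and Multipliers

Let $\xi_t$ be random vectors in $\mathbb R^{M_t}$, where $M_t=0$ describes a deterministic stage. The history $\xi^t=(\xi_1,\dots,\xi_t)$ generates $\mathcal F_t$, and $\mathcal F_0$ is trivial. It takes values in a definable set $\Xi^t\subset\Xi^{t-1}\times\mathbb R^{M_t}$. The data $W_t,B_t,c_t,h_t$ are functions of $(\theta,\xi^t)$, and we usually suppress $\xi^t$. With $x_0=0$ and $B_1=0$, consider
$$V(\theta)=\max\Big\{\mathbb E\sum_{t=1}^T\langle c_t(\theta),x_t\rangle:\ x\text{ adapted},\ W_t(\theta)x_t+B_t(\theta)x_{t-1}\le h_t(\theta)\text{ a.s.}\Big\}.\tag{2}$$
Let $F_t(x,\theta,z)$ be the feasible set of stage $t$. We assume the following.

- **(A1)** The data are definable on $\Theta\times\Xi^t$.
- **(A2)** There are polytopes $X_0=\{0\},X_1,\dots,X_T$ and a constant $L$ such that, for all $x\in X_{t-1}$, $\theta\in\Theta$ and $z\in\Xi^t$, we have $\emptyset\ne F_t(x,\theta,z)\subset X_t$ and
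$$\operatorname{dist}\big(\hat y,F_t(x,\theta,z)\big)\le L|\hat x-x|\quad\text{for all }\hat x\text{ and all }\hat y\in F_t(\hat x,\theta,z).\tag{3}$$
- **(A3)** The function $\gamma_t(z)=1+\sup_\theta|c_t(\theta,z)|$ is finite, and $\mathbb E\gamma_t(\xi^t)<\infty$.

Let $R$ bound the norms of all points of the $X_t$. Condition (3) concerns only the state. It allows feasible sets that have no interior or that collapse as $\theta$ varies. By the error bound of Hoffman (1952), it holds if $W_t$ is constant and $B_t$ is bounded.

It also holds, for arbitrary matrices, under *extended recourse* (compare Girardeau et al. 2015). By this we mean that, for some $r,R'>0$, the set $F_t(\tilde x,\theta,z)$ contains a point $\tilde y$ with $|\tilde y|\le R'$ whenever $\operatorname{dist}(\tilde x,X_{t-1})\le r$. Indeed, take $\delta=|\hat x-x|>0$ and $\tilde x=x-r(\hat x-x)/\delta$. Then $y=(r\hat y+\delta\tilde y)/(r+\delta)$ is feasible at $x$, and $|y-\hat y|=\delta|\tilde y-y|/r\le\delta(R+R')/r$.

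We compute conditional expectations with fixed regular conditional distributions. Statements about value functions then hold for all $\theta$ outside a single null set of histories. Put
$$G_t=\mathbb E[\gamma_1+\dots+\gamma_T\mid\mathcal F_t],\qquad L_{T+1}=0,\qquad L_t=L(1+L_{t+1}).$$
Starting from $V_{T+1}=0$, define $\bar V_{t+1}(y,\theta)=\mathbb E[V_{t+1}(y,\theta)\mid\mathcal F_t]$ and
$$V_t(x,\theta)=\sup_{\hat x,\ y\in F_t(\hat x,\theta)}\big\{\langle c_t(\theta),y\rangle+\bar V_{t+1}(y,\theta)-L_tG_t|x-\hat x|\big\}.$$
The penalty only serves to extend the usual value function beyond $X_{t-1}$. Write $\|\cdot\|$ for the supremum norm on $X_{t-1}$.

Theorem 1 applies to each stage and yields $d_t,D_t,g_t$ and a common $N$. With $C=R+1+\max_tL_t$, define random measures on $\Theta$ by
$$m_t=CG_t\Big(g_t(\theta)\,d\theta+N\sum_{\tau\in D_t}\delta_\tau\Big),\qquad\mu_t=\mathbb E\Big[\sum_{s\ge t}m_s\,\Big|\,\mathcal F_t\Big].$$
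The mass $\mu_t(\Theta)$ is at most a constant times $G_t$.

**Lemma 2.** *The function $V_t$ is jointly measurable, and $V_t(\cdot,\theta)$ is finite, concave and $L_tG_t$-Lipschitz. On $X_{t-1}$ it satisfies $\|V_t(\cdot,\theta)\|\le RG_t$ and*
$$V_t(x,\theta)=\max_{y\in F_t(x,\theta)}\langle c_t(\theta),y\rangle+\bar V_{t+1}(y,\theta).\tag{4}$$
*Moreover, $V(\theta)=\mathbb EV_1(0,\theta)$, and*
$$\|V_t(\cdot,\theta')-V_t(\cdot,\theta)\|\le\mu_t([\theta,\theta'])\qquad(\theta<\theta').\tag{5}$$

*Proof.* We use backward induction. The objective in (4) is concave and $(1+L_{t+1})G_t$-Lipschitz in $y$. For $x\in X_{t-1}$, condition (3) lets us replace any $\hat x$ by $x$ without loss, which gives (4). Concavity and the Lipschitz bound follow from the definition, and so does finiteness, since $V_t$ is finite on $X_{t-1}$. Induction in (4) gives $\|V_t\|\le R\,\mathbb E[\sum_{s\ge t}\gamma_s\mid\mathcal F_t]\le RG_t$.

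Measurability of $V_t$, and the existence of maximizers in (4) that are jointly measurable in $(\theta,\xi^t)$, follow from the measurable selection theorems (Castaing and Valadier 1977). For a feasible policy, $\mathbb EV_1(0,\theta)$ exceeds its objective value by the expected sum of its non-negative gaps in (4). Hence $V(\theta)=\mathbb EV_1(0,\theta)$, and a policy is optimal exactly when it attains all the maxima almost surely.

For (5), replace a maximizer at one parameter by the nearest feasible point at the other. The loss is at most
$$CG_t\,d_t(\theta,\theta')+\mathbb E\big[\mu_{t+1}([\theta,\theta'])\mid\mathcal F_t\big],$$
where $\mu_{T+1}=0$. By (1), this is at most $\mu_t([\theta,\theta'])$. ∎

A *primal-dual pair* at $\theta$ consists of a feasible policy $x$ and an adapted process $\lambda\ge0$ such that, with the *state prices* $p_t=-B_t^\top\lambda_t$ and $p_{T+1}=0$,
$$\langle\lambda_t,h_t-W_tx_t-B_tx_{t-1}\rangle=0,\qquad W_t^\top\lambda_t=c_t+\mathbb E[p_{t+1}\mid\mathcal F_t],\qquad|p_t|\le kG_t\tag{6}$$
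almost surely, for some constant $k$. These are the Karush–Kuhn–Tucker conditions together with a growth bound on the state prices. The multipliers $\lambda_t$ need not be integrable.

Under extended recourse, the growth bound is automatic for integrable $p_t$. Indeed, if $p_t\neq0$, feasibility of $\tilde y$ at $\tilde x=x_{t-1}-rp_t/|p_t|$ gives $r|p_t|\le\langle W_t^\top\lambda_t,x_t-\tilde y\rangle\le(R+R')|W_t^\top\lambda_t|$, and backward induction applies.

**Lemma 3.** *If $(x,\lambda)$ is a primal-dual pair at $\theta$, then $x$ is optimal and, almost surely,*
$$V_t(u,\theta)\le V_t(x_{t-1},\theta)+\langle p_t,u-x_{t-1}\rangle\quad\text{for all }u\in X_{t-1}.\tag{7}$$
*Conversely, every optimal policy belongs to a primal-dual pair.*

*Proof.* We suppress $\theta$. Assume (7) at stage $t+1$. Then $\mathbb E[p_{t+1}\mid\mathcal F_t]$ is a supergradient of $\bar V_{t+1}$ at $x_t$ relative to $X_t$. For $u\in X_{t-1}$ and $y\in F_t(u)$, condition (6) gives
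$$\langle c_t,y-x_t\rangle+\bar V_{t+1}(y)-\bar V_{t+1}(x_t)\le\langle\lambda_t,W_t(y-x_t)\rangle\le\langle p_t,u-x_{t-1}\rangle.$$
Taking $u=x_{t-1}$ shows that $x_t$ attains the maximum in (4). General $u$ then gives (7).

Conversely, let $x$ be optimal. We construct $\mathcal F_t$-measurable supergradients $p_t\in\partial V_t(x_{t-1})$ forward in time, starting from $p_1=0$. Given $p_t$, the point $(x_{t-1},x_t)$ maximizes the finite concave function
$$(u,y)\mapsto\langle c_t,y\rangle+\bar V_{t+1}(y)-\langle p_t,u\rangle$$
over the polyhedron $\{W_ty+B_tu\le h_t\}$. Hence there are $q_t\in\partial\bar V_{t+1}(x_t)$ and a complementary $\lambda_t\ge0$ with $W_t^\top\lambda_t=c_t+q_t$ and $B_t^\top\lambda_t=-p_t$. We select them measurably.

It remains to write $q_t=\mathbb E[p_{t+1}\mid\mathcal F_t]$ with $p_{t+1}\in\partial V_{t+1}(x_t)$. This is the interchange rule of Rockafellar and Wets (1982), which is easily checked here. The $\mathcal F_{t+1}$-measurable selections $p$ of $\partial V_{t+1}(x_t)$ are dominated by $L_{t+1}G_{t+1}$ and form a convex, weakly compact subset of $L^1$. For bounded $\mathcal F_t$-measurable $v$, the directional derivatives satisfy
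$$\min_p\mathbb E\langle p,v\rangle=\mathbb EV_{t+1}'(x_t;v)=\mathbb E\bar V_{t+1}'(x_t;v)\le\mathbb E\langle q_t,v\rangle.$$
So $q_t$ cannot be separated from the set of conditional expectations of these selections, and belongs to it. The growth bound holds with $k=\max_tL_t$. ∎

Define the stage Lagrangians
$$\mathcal L_t(x,\lambda,\theta)=\langle c_t(\theta),x_t\rangle+\langle\lambda_t,h_t(\theta)-W_t(\theta)x_t-B_t(\theta)x_{t-1}\rangle.$$
The next lemma is the main tool. It uses the Lagrangian only until a stopping time, and it supplies a second bound that does not involve the size of $\lambda$.

**Lemma 4.** *Let $(x,\lambda)$ be a primal-dual pair at $\theta$, and let $x'$ be optimal at $\theta'$. There are integrable random variables $r_t$ with*
$$r_t\le\mathcal L_t(x',\lambda,\theta')-\mathcal L_t(x',\lambda,\theta),\qquad r_t\le(R+1+k)\,G_t\,d_t(\theta,\theta'),\tag{8}$$
*such that, for every stopping time $\sigma$ with values in $\{1,\dots,T+1\}$,*
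$$V(\theta')-V(\theta)\le\mathbb E\Big[\sum_{t<\sigma}r_t+V_\sigma(x'_{\sigma-1},\theta')-V_\sigma(x'_{\sigma-1},\theta)\Big].\tag{9}$$

*Proof.* Data without an argument are evaluated at $\theta$. Put
$$r_t=\langle c_t(\theta')-c_t,x_t'\rangle+\langle\lambda_t,W_tx'_t+B_tx'_{t-1}-h_t\rangle.$$
The first bound in (8) follows from $\lambda_t\ge0$ and the feasibility of $x'$ at $\theta'$. For the second, let $y$ be the point of $F_t(x'_{t-1},\theta)$ nearest to $x'_t$. Then
$$r_t\le R\,|c_t(\theta')-c_t|+\langle W_t^\top\lambda_t,x'_t-y\rangle,$$
and $|W_t^\top\lambda_t|\le(1+k)G_t$ by (6).

Now let $U_{T+1}=0$ and
$$U_t=V_t(x'_{t-1},\theta')-V_t(x_{t-1},\theta)-\langle p_t,x'_{t-1}-x_{t-1}\rangle.$$
Both policies attain the maxima in (4). Using this and then (6), we obtain
$$U_t-\mathbb E[U_{t+1}\mid\mathcal F_t]=\langle c_t(\theta')-c_t,x'_t\rangle+\big\langle\lambda_t,W_t(x'_t-x_t)+B_t(x'_{t-1}-x_{t-1})\big\rangle=r_t.$$
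Thus $r_t$ is integrable, and optional stopping gives
$$V(\theta')-V(\theta)=\mathbb EU_1=\mathbb E\Big[\sum_{t<\sigma}r_t+U_\sigma\Big].$$
Finally, (7) yields $U_\sigma\le V_\sigma(x'_{\sigma-1},\theta')-V_\sigma(x'_{\sigma-1},\theta)$. ∎

### 3.2. Envelope Theorems for General MSLPs

By (5), $\theta\mapsto V_t(\cdot,\theta)$ has one-sided limits in $C(X_{t-1})$. Its jumps are
$$\Delta_t(x,\theta)=V_t(x,\theta+)-V_t(x,\theta-),\qquad\|\Delta_t(\cdot,\theta)\|\le2RG_t.$$

We assign each possible jump location to a stage at which it is known. A *schedule* is a sequence of pairwise disjoint random sets $S_1,\dots,S_T\subset\Theta$ with $D_t\subset S_1\cup\dots\cup S_t$. Each $S_t$ consists of those values of finitely many $\mathcal F_t$-measurable random variables that lie in $\Theta$. The *canonical* schedule is $S_t=D_t\setminus(D_1\cup\dots\cup D_{t-1})$.

Given a schedule, define finite measures on $\Omega\times\Theta$ and on $\Theta$ by
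$$Q_t(E)=\mathbb E\sum_{\tau\in S_t}\mathbf 1_E(\omega,\tau),\qquad\eta(E)=\mathbb E\sum_t\sum_{\tau\in S_t\cap E}\|\Delta_t(\cdot,\tau)\|.$$
Let $\eta'$ be the density of the absolutely continuous part of $\eta$.

Choose a finite measure $\nu$, singular to Lebesgue measure, such that $\rho=\mathrm{Leb}+\nu$ dominates the $\Theta$-marginals of all $Q_t$. The singular part of the sum of these marginals is one such choice. Let $A$ be the countable set of atoms of $\nu$. The domination condition asks that the same hold conditionally on the past.

- **(D)** For some schedule and some such $\nu$, the restriction of each $Q_t$ to $\mathcal F_{t-1}\otimes\mathcal B(\Theta)$ is absolutely continuous with respect to $\mathbb P\otimes\rho$.

Under (D), we use that schedule and that $\nu$. Take the $Q_t$-conditional expectation of the $C(X_{t-1})$-valued variable $\Delta_t$ given $\mathcal F_{t-1}\otimes\mathcal B(\Theta)$, and multiply it by the density in (D). The result is the *jump density* $j_t$. It is a $C(X_{t-1})$-valued, $\mathbb P\otimes\rho$-integrable function with
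$$\mathbb E\sum_{\tau\in S_t\cap E}\Delta_t(y(\tau),\tau)=\mathbb E\int_Ej_t(y(\theta),\theta)\,\rho(d\theta)\tag{10}$$
for every Borel set $E\subset\Theta$ and every $\mathcal F_{t-1}\otimes\mathcal B(\Theta)$-measurable $y$ with values in $X_{t-1}$. For simple $y$ this is the definition, and dominated convergence gives the rest.

For a primal-dual pair at $\theta$, the classical envelope term is
$$\ell_t=\langle\partial_\theta c_t,x_t\rangle+\big\langle\lambda_t,\ \partial_\theta h_t-(\partial_\theta W_t)x_t-(\partial_\theta B_t)x_{t-1}\big\rangle.$$

**Theorem 2.** *Assume (A1)–(A3).*

1. *For every distribution of $\xi$, the function $V$ has bounded variation on $\Theta$. Fix any schedule. For almost every $\theta$ and every primal-dual pair at $\theta$, the $\ell_t$ are integrable and*
$$\Big|V'(\theta)-\mathbb E\sum_{t=1}^T\ell_t\Big|\le\eta'(\theta).\tag{11}$$

2. *If (D) holds, then for almost every $\theta$ and every primal-dual pair at $\theta$,*
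$$V'(\theta)=\mathbb E\sum_{t=1}^T\big[\ell_t+j_t(x_{t-1},\theta)\big].\tag{12}$$

3. *Let (D) hold, and let $(x(\theta),\lambda(\theta))$ be primal-dual pairs with each $x_t$ measurable for $\mathcal F_t\otimes\mathcal B(\Theta)$. Then, for all $a<b$ in $\Theta\setminus A$,*
$$\begin{aligned}V(b)-V(a)={}&\int_a^b\mathbb E\sum_t\ell_t\,d\theta+\mathbb E\sum_t\ \sum_{\tau\in(S_t\cap(a,b))\setminus A}\Delta_t(x_{t-1}(\tau),\tau)\\&+\sum_{\theta\in A\cap(a,b)}\big[V(\theta+)-V(\theta-)\big].\end{aligned}\tag{13}$$

Families as in part 3 exist by Lemmas 2 and 3.

*Proof.* Put $S=S_1\cup\dots\cup S_T$. A fixed $\rho$-null set almost surely misses $S$, and hence every $D_t$. So the finite measure $\mathbb E\mu_1$ is absolutely continuous with respect to $\rho$. By (5), $V$ has bounded variation and is continuous outside $A$. Moreover, there is $\psi\in L^1(\rho)$ with
$$V(b)-V(a)=\int_{[a,b]}\psi\,d\rho\qquad(a<b,\ a,b\notin A).$$
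We have $\psi=V'$ Lebesgue almost everywhere. It remains to identify $\psi$.

*Step 1: Isolating the jumps.* Let $I=[a,b]$ with $a,b\notin A$. Let $\sigma$ be the first $t$ with $S_t\cap I\ne\emptyset$, or $T+1$ if there is none. This is a stopping time. For an adapted $y$ with $y_t\in X_t$, put
$$J(I,y)=\sum_t\sum_{\tau\in S_t\cap I}\Delta_t(y_{t-1},\tau).$$
For $i\in\mathbb N$, let $P_i(\tau)=\{\theta\in\Theta:0<|\theta-\tau|\le1/i\}$ and define the finite measure
$$\varepsilon_i(E)=\mathbb E\sum_t\sum_{\tau\in S_t\cap E}\Big[\mu_t(P_i(\tau))+4RG_t\,\#\big(S\cap P_i(\tau)\big)\Big].$$
We claim that, if $b-a\le1/i$, then
$$\mathbb E\big|V_\sigma(y_{\sigma-1},b)-V_\sigma(y_{\sigma-1},a)-J(I,y)\big|\le\varepsilon_i(I).\tag{14}$$

Almost surely $a,b\notin S$, and there are three cases.

- If $S\cap I$ is empty, the difference in (14) is zero.
- If $S\cap I=\{\tau\}$, then $\tau\in S_\sigma$. Applying (5) on both sides of $\tau$ bounds the difference by $\mu_\sigma(I\setminus\{\tau\})$.
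- If $S\cap I$ has at least two points, the difference is at most $\sum_t4RG_t\,\#(S_t\cap I)$, and each $P_i(\tau)$ with $\tau\in S\cap I$ meets $S$.

This proves (14). The measures $\varepsilon_i$ are dominated by $\rho$, and they decrease to zero by dominated convergence. Their densities $e_i$ therefore decrease to zero $\rho$-almost everywhere.

*Step 2: The exceptional set.* Choose a Borel set $H$ of full Lebesgue measure with $\nu(H)=0$. Put $K_t(\theta)=\mathbf 1_H(\theta)G_tg_t(\theta)$. This is a $\rho$-integrable function with values in $L^1(\mathbb P)$, and $\int_IK_t\,d\rho=G_t\int_Ig_t\,d\theta$.

Consider any $\rho$-integrable function with values in a separable Banach space. At $\rho$-almost every $\theta\notin A$, its $\rho$-averages over intervals that have $\theta$ as an endpoint and shrink to $\theta$ converge to its value at $\theta$. This is Lebesgue's differentiation theorem, applied after composition with the quantile function of $\rho$.

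Let $\Theta_0$ be the set of $\theta\notin A$ with the following properties.

- The averages converge in this way for $\psi$, $\mathbf 1_H$, $d\eta/d\rho$, all $e_i$ and all $K_t$. Under (D), they also converge for each $j_t$, viewed as a function with values in $L^1(\mathbb P;C(X_{t-1}))$.
- We have $e_i(\theta)\to0$.
- The data are almost surely differentiable at $\theta$.

The last requirement removes only countably many points, since by (O3) each scenario has a uniformly bounded number of points of non-differentiability.

Apply Lemma 1 to $\Gamma=\{(\theta,x):\theta\in\Theta_0,\ x\text{ optimal at }\theta\}$, with $x$ in the separable space $L^1(\mathbb P)$. Remove the countable exceptional set from $\Theta_0$ and call the result $\Theta_1$. Then $\rho(\Theta\setminus(A\cup\Theta_1))=0$, and $\Theta_1$ does not depend on any choice of solutions.

*Step 3: The Lagrangian part.* Fix $\theta\in\Theta_1$, a primal-dual pair $(x,\lambda)$ at $\theta$, and a sign $\kappa=\pm1$. There are $\theta_n\to\theta$ in $\Theta_0$ with $\kappa(\theta_n-\theta)>0$, and optimal policies $x^n$ at $\theta_n$ with $x^n\to x$ in $L^1$.

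Let $I_n$ be the closed interval between $\theta$ and $\theta_n$, let $\rho_n=\rho(I_n)$, and let $\sigma_n$ be the stopping time of Step 1. Then
$$|\theta_n-\theta|/\rho_n\to\chi:=\mathbf 1_H(\theta).$$
Passing to a subsequence, we may assume that $x^n$ and the averages of $K_t$ over $I_n$ also converge almost surely.

Let $r_t^n$ be given by Lemma 4, and put $Z_t^n=\mathbf 1_{\{t<\sigma_n\}}r^n_t/\rho_n$. Almost surely $\theta\notin S$, so $\sigma_n=T+1$ for large $n$. Also, almost surely,
$$\mathcal L_t(x^n,\lambda,\theta_n)-\mathcal L_t(x^n,\lambda,\theta)=(\theta_n-\theta)(\ell_t+o(1)).$$
The first bound in (8) therefore gives $\limsup_nZ_t^n\le\kappa\chi\ell_t$.

On $\{t<\sigma_n\}$, the interval $I_n$ misses $D_t$. With $C'=R+1+k$, the second bound in (8) and (1) give
$$Z_t^n\le\frac{C'}{\rho_n}\int_{I_n}K_t\,d\rho.$$
The right-hand side converges to $C'K_t(\theta)$ almost surely and in $L^1$. Fatou's lemma, applied to the difference of the two sides, yields
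$$\limsup_n\mathbb EZ_t^n\le\mathbb E\min\{\kappa\chi\ell_t,\ C'K_t(\theta)\}.$$

Divide (9) by $\rho_n$ and use (14). For each $i$, the error from (14) has upper limit at most $e_i(\theta)$, so it tends to zero. Hence
$$\kappa\psi(\theta)\le\sum_t\mathbb E\min\{\kappa\chi\ell_t,\ C'K_t(\theta)\}+\limsup_n\frac{\kappa\,\mathbb EJ(I_n,x^n)}{\rho_n}.\tag{15}$$
Since $|\mathbb EJ(I_n,x^n)|\le\eta(I_n)$, the last term is at most $(d\eta/d\rho)(\theta)<\infty$ in absolute value. Each expectation in the sum is less than $+\infty$, so (15) forces each to be finite. Thus the negative part of $\kappa\chi\ell_t$ is integrable. This holds for both signs, so $\chi\ell_t$ is integrable, and
$$\kappa\Big(\psi(\theta)-\mathbb E\sum_t\chi\ell_t\Big)\le\limsup_n\frac{\kappa\,\mathbb EJ(I_n,x^n)}{\rho_n}.\tag{16}$$
Lebesgue almost everywhere we have $\chi=1$ and $d\eta/d\rho=\eta'$. This proves part 1.

*Step 4: The jump part.* Assume (D), and let $\bar j_t^{\,n}$ be the $\rho$-average of $j_t$ over $I_n$. By (10),
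$$\mathbb EJ(I_n,x^n)/\rho_n=\sum_t\mathbb E\,\bar j_t^{\,n}(x^n_{t-1}).$$
We know that $\mathbb E\|\bar j_t^{\,n}-j_t(\cdot,\theta)\|\to0$. The function $j_t(\cdot,\theta)$ is continuous and has an integrable norm. By dominated convergence, the right-hand side tends to $\sum_t\mathbb Ej_t(x_{t-1},\theta)$. Using (16) with both signs, we obtain
$$\psi(\theta)=\mathbb E\sum_t\big[\mathbf 1_H(\theta)\ell_t+j_t(x_{t-1},\theta)\big]\qquad(\theta\in\Theta_1).\tag{17}$$
This proves part 2.

For part 3, integrate (17) over $(a,b)\setminus A$ with respect to $\rho$ and apply (10). The first term is measurable and integrable in $\theta$ because the other two terms are. Finally, add the atoms, for which $\psi(\theta)\rho(\{\theta\})=V(\theta+)-V(\theta-)$. ∎

### 3.3. Computing and Sampling Derivatives

We first identify cases in which the classical formula needs no correction. Assumptions (A1)–(A3) remain in force.

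**Corollary 1.** *Suppose that all $D_t$ lie almost surely in a fixed Lebesgue null set. Then $V'(\theta)=\mathbb E\sum_t\ell_t$ for almost every $\theta$ and every primal-dual pair at $\theta$. This applies if $\xi$ takes countably many values. It also applies, for every distribution, if the data are continuous in $\theta$ and each $W_t$ depends on only one of $\theta$ and $\xi^t$.*

*Proof.* For the canonical schedule, $\eta$ is singular, so (11) gives the formula. If $\xi$ takes countably many values, the $D_t$ lie in a fixed countable set.

For the last case, let $\mathsf H(W)$ be the least constant such that $\operatorname{dist}(y,\{u:Wu\le b\})\le\mathsf H(W)|(Wy-b)^+|$ for all $y$ and all consistent $b$. It is finite (Hoffman 1952) and definable. For continuous data and bounded decisions, this inequality shows that $D_t$ contains only points near which $\theta\mapsto\mathsf H(W_t)$ is unbounded. There are no such points if $W_t$ is independent of $\theta$. If $W_t$ is independent of $\xi^t$, they form a fixed finite set by (O3). ∎

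The next two results show that (D) holds in the usual models.

**Corollary 2.** *Condition (D) holds in each of the following cases.*

1. *The process $\xi$ takes countably many values.*
2. *There are two stages, the first is deterministic, and $\xi_2$ has any distribution.*
3. *The data of stage $t$ depend only on $(\theta,\xi_t)$, and the law of $\xi$ is absolutely continuous with respect to a product $\pi_1\otimes\dots\otimes\pi_T$ of probability measures. This includes stage-wise independent noise with arbitrary marginals.*

*Proof.* Use the canonical schedule. In case 1, let $\nu$ charge each of the countably many jump locations. In case 2, $\mathcal F_0$ and $\mathcal F_1$ are trivial, so (D) is the defining property of $\nu$.

In case 3, let $\nu$ be the singular part of $\sum_t\int\sum_{\tau\in D_t(\zeta)}\delta_\tau\,\pi_t(d\zeta)$. Then every $\rho$-null set misses $D_t(\zeta)$ for $\pi_t$-almost every $\zeta$. The conditional law of $\xi_t$ given $\mathcal F_{t-1}$ is almost surely dominated by $\pi_t$. Applying this to the sections of a $\mathbb P\otimes\rho$-null set proves (D). ∎

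**Corollary 3.** *Suppose that each $\xi_t$ with $M_t>0$ has a conditional Lebesgue density $f_t(\zeta\mid\xi^{t-1})$. Then (D) holds with a definable schedule and with $\nu$ supported on a finite set $A$. The function $V$ is absolutely continuous on each component of $\Theta\setminus A$. Let the definable functions $\tau_{t,i}(\xi^{t-1},\zeta)$ enumerate $S_t\setminus A$. For almost every $\theta$, almost surely,*
$$j_t(x,\theta)=\sum_i\int_{\{\zeta:\ \tau_{t,i}(\xi^{t-1},\zeta)=\theta\}}\Delta_t(x,\theta)\,\frac{f_t(\zeta\mid\xi^{t-1})}{|\nabla_\zeta\tau_{t,i}|}\,d\mathcal H^{M_t-1}(\zeta).\tag{18}$$
*Here $\Delta_t$ is evaluated at the history $(\xi^{t-1},\zeta)$, and the integral is taken with respect to Hausdorff measure over the points where $\tau_{t,i}$ is $C^1$ in $\zeta$ with non-zero gradient. If $M_t=0$, then $j_t=0$ outside $A$.*

*Proof.* Put $\tilde D_T=D_T$ and $D_0=\emptyset$. Going backward, define
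$$\tilde D_t(z)=D_t(z)\cup\big\{\theta:\ \{\zeta:\theta\in\tilde D_{t+1}(z,\zeta)\}\text{ has non-empty interior}\big\}.$$
Each added point is a value of one of the definable functions that enumerate $\tilde D_{t+1}(z,\cdot)$. It is attained on a component of the open set where that function is locally constant. By (O1) and (O3), the $\tilde D_t$ are therefore definable families of finite sets of bounded size.

Let $A=\tilde D_0$, let $\nu$ be its counting measure, and take
$$S_1=A\cup\tilde D_1,\qquad S_t=\tilde D_t\setminus(S_1\cup\dots\cup S_{t-1})\quad(t\ge2).$$
The values of $\tau_{t,i}(z,\cdot)$ avoid $\tilde D_{t-1}(z)$. Hence $S_t\setminus A$ is empty if $M_t=0$, and otherwise $\tau_{t,i}(z,\cdot)$ is not constant on any open set. By (O1), it is $C^1$ with non-zero gradient almost everywhere on its domain.

The coarea formula (Evans and Gariepy 1992) now shows that the part of $Q_t$ outside $A$ has a density with respect to $\mathbb P\otimes\mathrm{Leb}$ on $\mathcal F_{t-1}\otimes\mathcal B(\Theta)$. It also shows that (18) satisfies (10) outside $A$. The part of $Q_t$ on $A$ is dominated by $\mathbb P\otimes\nu$. Finally, $\rho$ equals Lebesgue measure outside $A$, which gives the absolute continuity of $V$. ∎

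Formula (12) lends itself to sampling. Given an exact primal-dual pair, averages of $\sum_t[\ell_t+j_t(x_{t-1},\theta)]$ over independent scenarios converge almost surely to $V'(\theta)$, because this variable is integrable. For scalar noise, (18) is a finite sum of jumps of stage values, weighted by the density. Averages of $\sum_t\ell_t$ alone, as in Theorem 5 of Terça and Wozabal (2018), have asymptotic bias $-\mathbb E\sum_tj_t(x_{t-1},\theta)$.

The multipliers must satisfy the link between stages in (6). For example, maximize $y-x/2$, choosing first $x\in[0,2]$ and then $y\in[0,x]$ with $y\le\theta$, where $\theta\in(1,2)$. Then $V(\theta)=\theta/2$. In the second-stage problem, every number in $[0,1]$ is an optimal multiplier of $y\le\theta$. Only $1/2$ belongs to a primal-dual pair.

## 4. Examples

Both examples can be solved in closed form. The first shows that the jump term matters in a natural model. The second shows that the regularity asserted in Theorem 2 cannot be improved.

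### 4.1. A Blending Problem

Let $\xi_1,\xi_2$ be independent and uniform on $[0,1]$, and let $\theta\in(1/2,1)$ be a quality standard. A producer orders $x\in[1,2]$ units of a material at unit price $\xi_1$ and then learns its quality $\xi_2$. She mixes $y_1\le x$ units with $y_2$ units of a free filler of quality zero. The mixture sells for $\theta^2$ per unit, and its average quality must be at least $\theta$. Thus
$$V_2(x,\theta)=\max\{\theta^2(y_1+y_2):\ (\theta-\xi_2)y_1+\theta y_2\le0,\ y_1\le x,\ y\ge0\}=x\theta\xi_2\mathbf 1_{\{\xi_2\ge\theta\}}.$$
Assumptions (A1)–(A3) hold with $X_2=[0,2]^2$, since $y=0$ gives extended recourse. The data of each stage are affine embeddings of the noise, which has a density. The problem is thus covered by Theorem 4 of Terça and Wozabal (2018).

Put $\phi(\theta)=\theta(1-\theta^2)/2$. Then $\bar V_2=x\phi$, so it is optimal to order $x=2$ if $\xi_1<\phi$ and $x=1$ otherwise. Hence $\mathbb Ex=1+\phi$ and
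$$V=\phi+\tfrac12\phi^2-\tfrac12,\qquad V'(\theta)=(1+\phi)\,\frac{1-3\theta^2}{2}.$$

Let $\lambda$ be the multiplier of the quality constraint. Then $\ell_1=0$ and $\ell_2=(2\theta-\lambda)(y_1+y_2)$. If $\xi_2>\theta$, we have $\lambda=\theta$ and $\ell_2=x\xi_2$. If $\xi_2<\theta$, we have $y=0$ and $\ell_2=0$. For every primal-dual pair, therefore,
$$\mathbb E[\ell_1+\ell_2]=(1+\phi)\,\frac{1-\theta^2}{2}>0.$$
The classical formula is wrong at every $\theta$, and it has the wrong sign for $\theta>1/\sqrt3$.

The second-stage value jumps at $\theta=\xi_2$, and (18) gives $j_2(x,\theta)=-x\theta^2$. Adding $\mathbb Ej_2=-(1+\phi)\theta^2$ recovers $V'(\theta)$ exactly.

For $\xi_2<\theta$, dual feasibility requires $\lambda\ge\theta^2/(\theta-\xi_2)$. No multiplier is integrable at any $\theta$, so results that assume integrable multipliers do not apply.

### 4.2. Sharpness

Let $\Theta=(0,1)$, let $\beta_1,\beta_2\ge0$, and consider the one-stage problem with noise $(\zeta_1,\zeta_2)$,
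$$\max\{\alpha y_0+\beta_1y_1+\beta_2y_2:\ y_0=1,\ y_1,y_2\in[0,1],\ (\zeta_1-\theta)y_1\le0,\ (\theta-\zeta_2)y_2\le0\}.$$
It satisfies (A1)–(A3) and (D), and its expected value is
$$V(\theta)=\alpha+\beta_1\mathbb P(\zeta_1\le\theta)+\beta_2\mathbb P(\zeta_2\ge\theta).$$
By the Jordan decomposition, every function of bounded variation has this form outside a countable set. So bounded variation is the exact regularity class of optimal values, up to their values on a countable set.

The exceptional null set cannot be reduced either. Given a non-empty null set $E\subset\Theta$, choose open sets $O_i$ with $E\subset O_i\subset\Theta$ and measure at most $2^{-i}$. Take $\beta_1=1$ and $\beta_2=0$, and give $\zeta_1$ a density proportional to $\sum_i\mathbf 1_{O_i}$. Then $V$ has an infinite derivative at every point of $E$, although the noise can be chosen to have a density. In this example $\ell_1=0$ almost surely and $V'=\eta'$ almost everywhere, so (11) holds with equality.

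## 5. Conclusion

We considered MSLPs with definable data, bounded decisions, integrable costs, and Lipschitz relatively complete recourse. Their optimal value has bounded variation for every distribution. Under condition (D), its derivative is almost everywhere the classical Lagrangian term plus the density of the jumps of the stage value functions, evaluated along an optimal policy. For data that are continuous in the parameter, the correction is needed only if some recourse matrix depends on both the parameter and the noise.

Two questions remain open. For distributions that violate (D), we have proved the bound (11) but no exact formula. We have also assumed exact primal-dual pairs, and error bounds for jump terms computed from the approximate value functions of stochastic dual dynamic programming would be useful.
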